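# A Grothendieck Inequality at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the log-partition function of a binary pairwise Markov random field, normalized to vanish on the uniform model. We show that a concave program approximates it within a factor $O(\log\chi)$ for arbitrary weights on a graph of chromatic number $\chi$, and hence within a constant factor for every restricted Boltzmann machine. The guarantee involves no change of temperature, so it holds across phase transitions. Its zero-temperature limit is the Grothendieck inequality for graphs. For positive semidefinite weights, we show that the threshold for polynomial-time approximation is exactly 3 unless P = NP, compared with $\pi/2$ for MAP inference. With three or more states per variable, achieving any constant factor is NP-hard, even on bipartite graphs.

## 1 Introduction

Computing the log-partition function is the basic task of marginal inference in Markov random fields (MRFs). Variational methods for it are in wide use [1], but their guarantees typically require weak interactions or special structure. MAP inference is better understood. There, semidefinite relaxation and randomized rounding [2] lose only a factor $\pi/2$ for positive semidefinite weights [3], a constant on bipartite graphs [4], and $O(\log\chi)$ on graphs of chromatic number $\chi$ [5, 6]. Frostig, Wang, Liang and Manning [7] analyzed low-rank versions of these relaxations and asked whether the approach extends to marginal inference. In this paper, we extend both the relaxations and their guarantees.

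The quantity we approximate is
$$F(A)=\log \mathbb E\exp\big(\tfrac12x^\top Ax\big),\qquad x\text{ uniform on }\{-1,1\}^n .$$
The normalization matters. Risteski and Li [8] approximate $\log Z=n\log2+F(A)$ within $O(\log\chi)$, but whenever $F(A)=O(n)$, the number $n\log 2$ is already a constant-factor approximation of $\log Z$. Approximating $F$ requires locating phase transitions. In the Curie–Weiss model at inverse temperature $\beta$, for example, $F$ has order $1$, $\log n$ or $n$ according as $\beta<1$, $\beta=1$ or $\beta>1$.

This example also shows the difficulty. Rounding shrinks correlations, which acts like a rise in temperature, and a small rise can change $F$ by a factor of order $n$. A rounding scheme must therefore shrink the entropy cost by the same factor as it shrinks the correlations.

The first part of this paper gives a relaxation and a rounding scheme with this property (Section 3). Together they approximate $F$ within $O(\log\chi)$ for every binary pairwise MRF. To our knowledge, no constant-factor approximation of $F$ was previously known even for restricted Boltzmann machines (RBMs).

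The second part treats positive semidefinite weights (Section 4). We obtain the factor 3, together with a tradeoff between multiplicative and additive error. We also extend the rank-$k$ hierarchy of [7] to positive temperature, where its two ratios are bounded by $k/(k+2)$ and $(k+2)/(3k)$.

Finally, we show that the factor 3 and the entire tradeoff are optimal unless P = NP, and that the restriction to binary variables is necessary (Section 5).

## 2 Setup and background

**Notation** The symmetric $n\times n$ matrices are denoted $\mathbb S_n$, logarithms are natural, and $g$ is a standard normal variable. For a distribution $q$ on a finite set, $\mathrm{KL}(q)$ is its divergence from the uniform distribution. A single spin with mean $m$ has divergence $J(m^2)$, where
$$J(s)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)},\qquad p(s)\stackrel{\rm def}=2J'(s)=\sum_{j\ge0}\frac{s^j}{2j+1}.$$
The function $J$ is convex on $[0,1]$, and $J(1)=\log 2$. Comparing coefficients gives
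$$\frac s2+\frac{s^2}{12}\le J(s)\le\frac s2+\frac{s^2}5,\qquad 0\le p(s)-1\le s\,p(s).\tag{1}$$

**Definition 2.1.** *For $A\in\mathbb S_n$, let $\mu_A(x)\propto\exp(\frac12x^\top Ax)$ on $\{-1,1\}^n$. The* variational objective *of a distribution $q$ is*
$$\mathrm{ELBO}(q)\stackrel{\rm def}=\tfrac12\mathbb E_q[x^\top Ax]-\mathrm{KL}(q)=F(A)-\mathrm{KL}(q\,\|\,\mu_A).$$

Thus every $q$ gives a lower bound on $F(A)$. Any binary pairwise MRF can be written with a zero-diagonal $A$, using one auxiliary spin for the unary terms [7, Appendix A.2]. In that form $F(A)=\mathrm{KL}(\text{uniform}\,\|\,\mu_A)$, so $F$ does not depend on how the potentials were parameterized.

The graph of $A$ joins $i\ne j$ when $A_{ij}\neq0$. Let $\vartheta$ be the Lovász theta number of its complement. We use two facts from [9]. First, $\vartheta\le\chi$. Second, every zero-diagonal $B\in\mathbb S_n$ supported on the edges of the graph satisfies
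$$\lambda_{\min}(B)\ge-(\vartheta-1)\lambda_{\max}(B).\tag{2}$$
An RBM has $\vartheta\le3$, counting the auxiliary spin.

Mean field maximizes $\frac12m^\top Am-\sum_iJ(m_i^2)$ over $m\in[-1,1]^n$. We replace $mm^\top$ by a matrix variable and add a term for fluctuations.

**Definition 2.2.** *For $A\in\mathbb S_n$ with zero diagonal, let $U(A)$ be the value of*
$$\begin{aligned}\max_{S\in\mathbb S_n}\quad&\tfrac12\operatorname{tr}(AS)-\sum_iJ(S_{ii})+\tfrac12\log\det(I+S)\\ \text{subject to}\quad&I+S\succ0,\quad 0\le S_{ii}\le1 .\end{aligned}\tag{3}$$

The program is concave, so the ellipsoid method solves it to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This also gives small relative error, since we will show $U\ge F$, and Jensen's inequality gives $F(A)\ge\max_{i,j}\log\cosh A_{ij}$.

## 3 Relaxation and rounding at positive temperature

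Our main result places no condition on the signs or sizes of the weights.

**Theorem 3.1.** *For every $A\in\mathbb S_n$ with zero diagonal,*
$$\frac{U(A)}{170+9\log\vartheta}\ \le\ F(A)\ \le\ U(A).$$
*As $\vartheta\to\infty$, the denominator can be replaced by $(4+o(1))\log\vartheta$.*

To see the connection with MAP, let $\beta\to\infty$. Then $F(\beta A)/\beta$ tends to $\frac12\max_x x^\top Ax$, while $U(\beta A)/\beta$ tends to the semidefinite value $\max\{\operatorname{tr}(AS):S\succeq0,\ S_{ii}=1\}$. Theorem 3.1 therefore contains, up to constants, Grothendieck's inequality and its extension to graphs [6]. The $\Omega(\log n)$ gap on complete graphs [6] shows that the logarithm is necessary.

We derive the theorem from three lemmas, proved in Appendix A.1. Throughout, $S$ is an optimum of (3), and
$$G=I+S,\qquad s_i=S_{ii},\qquad p_i=p(s_i),\qquad P=\operatorname{diag}(p_i),\qquad W=\sum_ip_is_i^2 .$$

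### 3.1 The relaxation bounds $F$ from above

The upper bound replaces spin $i$ by a Gaussian of variance $1/p_i$, one spin at a time. Each step uses the quadratic bound on $\log\cosh$ that underlies the elimination method of Jaakkola and Jordan [10].

**Lemma 3.2.** *The optimum of (3) is attained, has every $s_i<1$, and satisfies $G^{-1}=P-A$. Moreover, $F(A)\le U(A)$ and $W\le12\,U(A)$.*

The last inequality tells us what the rounding may lose. Near a phase transition the terms of (3) that are linear in the $s_i$ almost cancel, so errors of order $\sum_is_i$ can overwhelm $U$. Errors that are a small multiple of $W$ are affordable.

### 3.2 Sequential rounding scales energy and entropy together

We shrink the off-diagonal entries of $S$ by a factor $\alpha$ and try to realize them as correlations of spins. The spins are drawn in order, each with a conditional mean given by linear prediction. Linear conditional means are a known way to generate correlated bits [11]. Here the predictions can leave $[-1,1]$, so we clip them and rescale the prediction errors.

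> **Algorithm 1: sequential rounding**, with parameter $T\ge41$ and $\alpha=1/(4T+2)$.
>
> Let $C$ have unit diagonal and off-diagonal entries $\alpha S_{ij}$. Factor $C=(I+L)\operatorname{diag}(d_i)(I+L)^\top$ with $L$ strictly lower triangular. For $i=1,\dots,n$:
>
> 1. Set $m_i=\sum_{j<i}L_{ij}\xi_j$, and let $\bar m_i$ be the point of $[-1,1]$ nearest to $m_i$.
> 2. Draw $x_i\in\{-1,1\}$ with conditional mean $\bar m_i$.
> 3. Set $\xi_i=\kappa_i(x_i-\bar m_i)$, where $\kappa_i=\sqrt{d_i/(1-\mathbb E\,\bar m_i^2)}$.

The $\kappa_i$ are deterministic constants, defined recursively. They are not needed to compute the estimate $U(A)$. Let $q$ be the law of $x$.

**Lemma 3.3.** *Algorithm 1 is well defined, and*
$$\mathrm{KL}(q)\le\alpha\Big(\sum_iJ(s_i)-\tfrac12\log\det G\Big).$$

**Lemma 3.4.** *Let $\delta=(4\vartheta e^{-T}/T)^{1/2}$. If $\delta\le\frac12$, then*
$$\tfrac12\mathbb E_q[x^\top Ax]\ge\tfrac\alpha2\operatorname{tr}(AS)-3\delta W .$$

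The same $\alpha$ appears in both lemmas. Subtracting, and applying Lemma 3.2,
$$F(A)\ge\mathrm{ELBO}(q)\ge(\alpha-36\delta)\,U(A).$$
Take $T=41+2\log\vartheta$. Then $1/\alpha=166+8\log\vartheta$ and $36\delta/\alpha\le300\sqrt T\,e^{-(T+41)/4}<0.01$, which gives the explicit bound. For large $\vartheta$, the choice $T=\log\vartheta+2\log\log\vartheta$ has $\delta=o(\alpha)$. This proves Theorem 3.1.

## 4 Positive semidefinite weights, rank, and the constant 3

We now assume $A\succeq0$. As in [3, 7], the diagonal counts towards the objective. Write $A_{ij}=a_i^\top a_j$ with $a_i\in\mathbb R^n$, and let $\ell(v)=\log\cosh\sqrt v$. For a standard Gaussian vector $z$ we have $\exp(\frac12x^\top Ax)=\mathbb E\exp(\sum_ix_ia_i^\top z)$. Averaging over $x$ gives the Hubbard–Stratonovich identity
$$F(A)=\log\mathbb E\exp\sum_i\ell\big((a_i^\top z)^2\big).\tag{4}$$

**Definition 4.1.** *Let $K(M)=\frac12(\operatorname{tr}M-n-\log\det M)$ be the divergence of $N(0,M)$ from $N(0,I)$. Set*
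$$U_+(A)\stackrel{\rm def}=\max_{M\succ0}\ \sum_i\ell(a_i^\top Ma_i)-K(M).\tag{5}$$

The product formula for $\cosh$ reads
$$\ell(v)=\sum_{j\ge1}\log\Big(1+\frac{v}{\pi^2(j-1/2)^2}\Big).\tag{6}$$
Hence $\ell$ is increasing and concave, and (5) is a concave program. It can be solved to small relative error in polynomial time, since $U_+\ge F\ge\frac12\operatorname{tr}A$ by Theorem 4.3 and Jensen's inequality. Formula (6) also gives the inequality behind our ratios.

**Lemma 4.2.** *If $X\ge0$ and $\mathbb EX=\mathbb EX^2=\alpha>0$, then $\mathbb E\,\ell(vX)\ge\alpha\,\ell(v)$ for all $v\ge0$.*

*Proof.* By (6), it suffices to treat $\log(1+v)$ in place of $\ell$. Both sides vanish at $v=0$, and Cauchy–Schwarz compares their derivatives:
$$\mathbb E\frac X{1+vX}\ge\frac{(\mathbb EX)^2}{\mathbb E[X(1+vX)]}=\frac\alpha{1+v}.\qquad\square$$

### 4.1 Gaussian rounding retains a third

Given the optimum $M$ of (5) and $\alpha\in(0,1]$, draw $z\sim N(0,(1-\alpha)I+\alpha M)$. Then draw the spins independently with means $\tanh(a_i^\top z)$. Call their law $q_\alpha$, and define
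$$b(\alpha)=\sup_{v\ge0}\big[\alpha\,\ell(v)-\mathbb E\,\ell(\alpha vg^2)\big].$$

**Theorem 4.3.** *For every $A\succeq0$ and $\alpha\in(0,1]$,*
$$\alpha\,U_+(A)-b(\alpha)\,n\le\mathrm{ELBO}(q_\alpha)\le F(A)\le U_+(A).$$
*Furthermore, $b(1/3)=0$ and $b(2/\pi)\le(1-2/\pi)\log2$. In particular,*
$$\tfrac13U_+(A)\le F(A)\le U_+(A).$$

The proof is in Appendix A.1.5. The case $\alpha=2/\pi$ says that $n\log2+U_+$ approximates the unnormalized $\log Z$ within Nesterov's factor $\pi/2$.

### 4.2 Rank interpolates between the model and the relaxation

The low-rank problem of [7] maximizes $\operatorname{tr}(X^\top AX)$ over $X\in\mathbb R^{n\times k}$ with unit rows. For its positive-temperature counterpart, replace $z$ in (4) by a standard Gaussian matrix $Y\in\mathbb R^{n\times k}$:
$$F_k(A)\stackrel{\rm def}=\frac1k\log\mathbb E\exp\Big(k\sum_i\ell\big(\|a_i^\top Y\|^2/k\big)\Big).$$
Then $F_1=F$. By Laplace's method, $F_k(\beta A)/\beta$ tends to half the value of the low-rank problem as $\beta\to\infty$.

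**Theorem 4.4.** *For every $A\succeq0$ and $k\ge1$,*
$$\frac k{k+2}\,U_+(A)\le F_k(A)\le U_+(A),\qquad F(A)\ge\frac{k+2}{3k}\,F_k(A).$$

In particular $F_k\to U_+$. At zero temperature, the corresponding tightening and rounding ratios are at least $\gamma(k)=1-\frac1{2k}+o(\frac1k)$ and $2/(\pi\gamma(k))$ [12, 7]. These bounds multiply to $2/\pi$, and ours multiply to $1/3$.

## 5 Limits of efficient approximation

No polynomial-time method improves on Theorem 4.3 unless P = NP.

**Theorem 5.1.** *Fix $\alpha\in(0,1]$ and $0\le b'<b(\alpha)$. Given $A\succeq0$, it is NP-hard to compute a number $\hat F$ with*
$$\alpha\hat F-b'n\le F(A)\le\hat F.$$
*Moreover, $b(\alpha)>0$ for $\alpha>1/3$, so approximating $F$ within any factor less than 3 is NP-hard. The same statements hold for zero-diagonal $A$ with a bipartite graph.*

The positive semidefinite instances have the form $A=\beta\Pi$ for an orthogonal projection $\Pi$. It is hard to tell whether the range of $\Pi$ contains a sign vector, or only vectors whose entries look like mixtures of Gaussians. At zero temperature, the two cases are separated by $\mathbb E|g|=\sqrt{2/\pi}$. Just past the critical value $\beta=1$, they are separated by $\mathbb Eg^4=3$. In relative terms, inference is therefore harder near criticality than at zero temperature.

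For MAP on bipartite graphs, larger alphabets change only the constant. For marginal inference they remove the guarantee altogether.

**Theorem 5.2.** *Fix $D\ge3$. For pairwise MRFs $\mu$ on bipartite graphs with $D$ states per variable, it is NP-hard to approximate $\mathrm{KL}(\text{uniform}\,\|\,\mu)$ within any constant factor.*

Both theorems are proved in Appendix A.2, by adapting the subspace reduction of [13, 14].

## 6 Related work and concluding remarks

The closest earlier work is that of Risteski and Li [8], who brought entropy-aware Goemans–Williamson rounding to variational inference. Their $O(\log\chi)$ factor for $\log Z$ follows from Theorem 3.1 by adding $n\log2$. Cosson and Shah [15] give multiplicative guarantees for nonnegative potentials, with factors that grow polynomially in the degree. Additive error bounds for mean field and for convex hierarchies appear in [16, 17].

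Wainwright and Jordan [18] introduced a different log-determinant relaxation, based on Gaussian differential entropy. It has error of order $n$ already at $A=0$, where (3) is exact. Low-rank relaxations have been used to estimate partition functions in practice [19, 20], without worst-case ratios. In probability, Latała's two-sided moment estimates [21] describe quadratic forms in random signs up to a constant rescaling. Such a rescaling changes the temperature, so it does not determine $F$ within a constant factor.

Hardness for RBM partition functions goes back to Long and Servedio [22]. Hardness just beyond the spectral threshold was studied in [23, 24]. The Gaussian fourth moment also governs the $\ell_4$ Grothendieck problem [25, 13], which resembles the quartic expansion of mean field at criticality. On general graphs, the $(\log n)^{c}$ quasi-NP-hardness of MAP [26] carries over to $F$ by taking a low temperature.

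Our results concern the free energy and the variational objective, and they do not bound errors in individual marginals. We have not optimized the constant in Theorem 3.1. The exact threshold for RBMs, now known to be finite and at least 3, remains open. It would also be useful to solve (3) or (5) with a small number of the products $x\mapsto Ax$ on which the algorithms of [7] are built.

## References

[1] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

[2] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

[3] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[4] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35, 2006.

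[5] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

[6] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Inventiones Mathematicae*, 163, 2006.

[7] R. Frostig, S. I. Wang, P. Liang, and C. D. Manning. Simple MAP inference via low-rank relaxations. In *NIPS*, 2014.

[8] A. Risteski and Y. Li. Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods. In *NIPS*, 2016.

[9] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

[10] T. Jaakkola and M. I. Jordan. Recursive algorithms for approximating probabilities in graphical models. In *NIPS*, 1996.

[11] B. F. Qaqish. A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika*, 90, 2003.

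[12] J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

[14] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[15] R. Cosson and D. Shah. Quantifying variational approximation for the log-partition function. In *COLT*, 2021.

[16] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

[17] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

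[18] M. J. Wainwright and M. I. Jordan. Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Transactions on Signal Processing*, 54, 2006.

[19] S. Wang, R. Frostig, P. Liang, and C. Manning. Relaxations for inference in restricted Boltzmann machines. In *ICLR*, 2014.

[20] C. Pabbaraju, P.-W. Wang, and J. Z. Kolter. Efficient semidefinite-programming-based inference for binary and multi-class MRFs. In *NeurIPS*, 2020.

[21] R. Latała. Tail and moment estimates for some types of chaos. *Studia Mathematica*, 135, 1999.

[22] P. Long and R. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In *ICML*, 2010.

[23] D. Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. arXiv:2307.12581, 2023.

[24] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In *APPROX/RANDOM*, 2024.

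[25] G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Mathematics of Operations Research*, 35, 2010.

[26] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. In *FOCS*, 2005.

[27] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

## A Appendix

### A.1 Proofs of the approximation guarantees

#### A.1.1 Proof of Lemma 3.2

The feasible set of (3) is bounded, and the objective tends to $-\infty$ as $G$ becomes singular. So an optimum exists. It has $s_i<1$ because $J'(s)\to\infty$ as $s\to1$.

Varying the off-diagonal entries gives $(G^{-1})_{ij}=-A_{ij}$. Varying $s_i$ gives $(G^{-1})_{ii}=p_i$ if $s_i>0$. If $s_i=0$, it gives $(G^{-1})_{ii}\le1=p_i$, and equality holds because $(G^{-1})_{ii}\ge1/G_{ii}=1$. Thus $G^{-1}=P-A$.

Put
$$B=P^{-1/2}AP^{-1/2}\prec I,\qquad c_i=\tfrac12p_is_i-J(s_i).$$
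Since $\operatorname{tr}(AS)=\operatorname{tr}(AG)=\sum_i\big(p_i(1+s_i)-1\big)$, we have
$$U(A)=\sum_ic_i+\tfrac12\sum_i(p_i-1-\log p_i)-\tfrac12\log\det(I-B).\tag{7}$$
The second term is nonnegative. So is the third, by Hadamard's inequality. Also
$$c_i=\sum_{j\ge2}\frac{j-1}{2j(2j-1)}s_i^j\ \ge\ \frac1{12}\sum_{j\ge2}\frac{s_i^j}{2j-3}=\frac{p_is_i^2}{12},$$
so $W\le12U(A)$.

For the upper bound, convexity of $J$ gives $J(m^2)\ge\frac12p_im^2-c_i$. Hence, for every real $h$,
$$\log\cosh h=\max_{|m|\le1}\big[mh-J(m^2)\big]\le c_i+\frac{h^2}{2p_i}.$$
Because $A_{ii}=0$, the exponent $\frac12x^\top Ax$ is affine in $x_i$ when the other coordinates are fixed. Replacing the uniform sign $x_i$ by an independent $N(0,1/p_i)$ variable, and multiplying by $e^{c_i}$, therefore cannot decrease $\mathbb E\exp(\frac12x^\top Ax)$. After all $n$ replacements the expectation is a Gaussian integral, and
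$$F(A)\le\sum_ic_i-\tfrac12\log\det(I-B)\le U(A).\qquad\square$$

#### A.1.2 Moments of the rounding process

We have
$$C=\alpha G+\operatorname{diag}(1-\alpha-\alpha s_i)\succ0.\tag{8}$$
The pivot $d_i$ is the minimum of $u^\top Cu$ over vectors with $u_i=1$ and $u_j=0$ for $j>i$. For such vectors, $u^\top Gu\ge1/(G^{-1})_{ii}=1/p_i\ge1-s_i$, by (1). Therefore $d_i\ge1-2\alpha s_i$. Since $C_{ii}=1$, it follows that
$$\sum_jL_{ij}^2d_j=1-d_i,\qquad\sum_jL_{ij}^2\le\frac{2\alpha s_i}{1-2\alpha}=\frac{s_i}{2T}.\tag{9}$$

The $\xi_j$ are martingale differences. Suppose inductively that $\mathbb E\xi_j^2=d_j$ for $j<i$. Then $\mathbb E\bar m_i^2\le\mathbb Em_i^2=1-d_i$. So $\kappa_i$ is well defined and lies in $(0,1]$, and $\mathbb E\xi_i^2=d_i$. Consequently the vector $y=m+\xi=(I+L)\xi$ satisfies
$$\mathbb E[yy^\top]=C.\tag{10}$$

Given the past, $\xi_j$ lies in an interval of length at most 2. The Azuma–Hoeffding inequality and (9) give $\Pr(m_i^2>t)\le2e^{-Tt/s_i}$. (If $s_i=0$, then $m_i=0$.) Integrating this tail, and using $e^{-T/s}\le e^{-T}s^T$ for $0<s\le 1$,
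$$\mathbb Em_i^4\le\frac{4s_i^2}{T^2},\qquad\tau_i\stackrel{\rm def}=\mathbb E(m_i^2-1)_+\le\frac{2s_i}Te^{-T/s_i}\le\frac{2e^{-T}}Ts_i^4.\tag{11}$$

Let $e=x-y$. Then $e_i=(\bar m_i-m_i)+(1-\kappa_i)(x_i-\bar m_i)$, and the two terms are orthogonal. The first has second moment at most $\tau_i$. The second has second moment at most
$$(1-\kappa_i^2)(1-\mathbb E\bar m_i^2)=\mathbb Em_i^2-\mathbb E\bar m_i^2=\tau_i.$$
Hence, with $\delta$ as in Lemma 3.4,
$$\mathbb Ee_i^2\le2\tau_i\le\delta^2s_i^4/\vartheta.\tag{12}$$

#### A.1.3 Proof of Lemma 3.3

Each $\bar m_i$ is a function of $x_1,\dots,x_{i-1}$. The chain rule, (1) and (11) give
$$\mathrm{KL}(q)=\sum_i\mathbb EJ(\bar m_i^2)\le\tfrac12\sum_i(1-d_i)+\frac4{5T^2}\sum_is_i^2 .$$
Now $\sum_i(1-d_i)\le-\sum_i\log d_i=-\log\det C$. Apply concavity of $\log\det$ to (8), and then $\log(1-t)\ge-t-t^2$ on $[0,\frac12]$:
$$\begin{aligned}\log\det C&\ge\alpha\log\det G+(1-\alpha)\sum_i\log\Big(1-\frac{\alpha s_i}{1-\alpha}\Big)\\&\ge\alpha\log\det G-\alpha\sum_is_i-\frac1{16T^2}\sum_is_i^2 .\end{aligned}$$
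Therefore
$$\mathrm{KL}(q)\le-\frac\alpha2\log\det G+\frac\alpha2\sum_is_i+\Big(\frac45+\frac1{32}\Big)\frac1{T^2}\sum_is_i^2 .$$
For $T\ge41$, the coefficient of $\sum_i s_i^2$ is at most $1/(48T+24)=\alpha/12$. The lower bound on $J$ in (1) finishes the proof. $\square$

#### A.1.4 Proof of Lemma 3.4

By (2) and $B\prec I$, the spectrum of $B$ lies in $[1-\vartheta,1)$. We first show that
$$(B^2)_{jj}\le\min\{\vartheta-1,\ 3\vartheta s_j\}.\tag{13}$$
The first bound is the diagonal of the inequality $(I-B)(B+(\vartheta-1)I)\succeq0$. It implies the second when $s_j\ge\frac13$. For $s_j<\frac13$, note that $p_j\le\frac32$ by (1), and that
$$B^2\preceq\vartheta B^2(I-B)^{-1}=\vartheta\big(P^{1/2}GP^{1/2}-I-B\big).$$
Thus $(B^2)_{jj}\le\vartheta(p_js_j+p_j-1)\le2\vartheta p_js_j\le3\vartheta s_j$, proving (13).

Set $\rho_i=\sum_j(p_j-1)B_{ij}^2$. By (1) and (13),
$$\sum_i\rho_i=\sum_j(p_j-1)(B^2)_{jj}\le3\vartheta W.$$
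We have $(A^2)_{ii}=p_i(B^2)_{ii}+p_i\rho_i$. Also $AGA=PGP-P-A$, so $(AGA)_{ii}\le2p_i^2$. Since $C\preceq I+\alpha G$, equation (10) gives
$$\mathbb E(Ay)_i^2=(ACA)_{ii}\le(\vartheta-1)p_i+p_i\rho_i+2\alpha p_i^2\le\vartheta p_i^2+p_i\rho_i.$$
Apply Cauchy–Schwarz with (12) at each site, and then once more across sites:
$$|\mathbb E\,e^\top Ay|\le\delta\sum_is_i^2\Big(p_i+\sqrt{p_i\rho_i/\vartheta}\Big)\le(1+\sqrt3)\,\delta W .$$
Moreover $A\succeq-\vartheta P$, so (12) gives $\mathbb E\,e^\top Ae\ge-\delta^2W$. Finally, $\mathbb E\,y^\top Ay=\operatorname{tr}(AC)=\alpha\operatorname{tr}(AS)$. Expanding $x=y+e$ yields
$$\tfrac12\mathbb E\,x^\top Ax\ge\tfrac\alpha2\operatorname{tr}(AS)-\big(1+\sqrt3+\tfrac\delta2\big)\delta W,$$
and $1+\sqrt3+\frac14<3$. $\square$

#### A.1.5 Proofs of Theorems 4.3 and 4.4

*Upper bounds.* The maximum in (5) is attained: $\ell(v)\le\sqrt v$, while $K$ grows linearly at infinity and diverges at singular matrices. At the optimum put $v_i=a_i^\top Ma_i$ and $\lambda_i=2\ell'(v_i)$. Stationarity gives $\sum_i\lambda_ia_ia_i^\top=I-M^{-1}$, and hence $\sum_i\lambda_iv_i=\operatorname{tr}M-n$. Bounding the $i$th term of $F_k$ by the tangent to $\ell$ at $v_i$ leaves a Gaussian integral:
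$$F_k(A)\le\sum_i\big(\ell(v_i)-\tfrac12\lambda_iv_i\big)+\tfrac12\log\det M=U_+(A).$$

*Gaussian rounding.* Let $M_\alpha=(1-\alpha)I+\alpha M$. Then $a_i^\top M_\alpha a_i\ge\alpha v_i$, and $K(M_\alpha)\le\alpha K(M)$ by convexity. Let $\nu$ be the standard Gaussian law reweighted by $\prod_i\cosh(a_i^\top z)$. Drawing spins with means $\tanh(a_i^\top z)$ maps $\nu$ to $\mu_A$, and maps $N(0,M_\alpha)$ to $q_\alpha$. By data processing and (4),
$$\begin{aligned}\mathrm{ELBO}(q_\alpha)&\ge F(A)-\mathrm{KL}\big(N(0,M_\alpha)\,\|\,\nu\big)\\&\ge\sum_i\mathbb E\,\ell(\alpha v_ig^2)-\alpha K(M)\ \ge\ \alpha U_+(A)-b(\alpha)n .\end{aligned}$$
Lemma 4.2 with $X=g^2/3$ gives $b(1/3)=0$. For $\alpha=2/\pi$, Jensen's inequality and $(e^r+e^{-r})^\alpha\le e^{\alpha r}+e^{-\alpha r}$ give
$$\mathbb E\log\cosh(\sqrt\alpha\,r|g|)\ge\log\cosh(\alpha r)\ge\alpha\log\cosh r-(1-\alpha)\log2 .$$
This proves Theorem 4.3.

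*Tightening.* Write $\mathcal D(Y)$ for the divergence of the law of $Y$ from the standard Gaussian law of the same shape. The Gibbs variational principle says that
$$F_k(A)=\max_{\text{law of }Y}\ \sum_i\mathbb E\,\ell\big(\|a_i^\top Y\|^2/k\big)-\mathcal D(Y)/k.\tag{14}$$
Let $\alpha=k/(k+2)$, and give $Y$ independent $N(0,M_\alpha)$ columns. Then $\mathcal D(Y)/k\le\alpha K(M)$. Lemma 4.2, with $X$ equal to $\alpha/k$ times a chi-squared variable with $k$ degrees of freedom, shows that the $i$th term is at least $\alpha\ell(v_i)$. Hence $F_k\ge\alpha U_+$.

*Rounding from rank $k$.* Now let $Y$ attain (14), and put $\alpha=(k+2)/(3k)$. Independently, draw a uniform unit vector $u\in\mathbb R^k$ and a standard Gaussian $z'\in\mathbb R^n$. Set $z=\sqrt\alpha\,Yu+\sqrt{1-\alpha}\,z'$. Then
$$\mathcal D(z)\le\alpha\,\mathbb E_u\mathcal D(Yu)\le\alpha\,\mathcal D(Y)/k,$$
where $\mathcal D(Yu)$ is computed with $u$ fixed. The first step uses convexity and the contraction $\mathcal D(\sqrt\alpha\,V+\sqrt{1-\alpha}\,z')\le\alpha\mathcal D(V)$, a form of the Gaussian log-Sobolev inequality [27]. The second applies superadditivity of divergence from a product measure in a uniformly random orthonormal basis of $\mathbb R^k$.

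Jensen's inequality in $z'$, followed by Lemma 4.2 with $X=\alpha ku_1^2$ (here $\mathbb Eu_1^4=3/(k(k+2))$), gives
$$\mathbb E\log\cosh(a_i^\top z)\ge\mathbb E\,\ell\big(\alpha(a_i^\top Yu)^2\big)\ge\alpha\,\mathbb E\,\ell\big(\|a_i^\top Y\|^2/k\big).$$
Using $z$ in the case $k=1$ of (14) proves $F\ge\alpha F_k$. $\square$

### A.2 Reduction from label cover

A label cover instance has a regular graph $(V,E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{e,v}:[R]\to[R']$. A labeling $V\to[R]$ satisfies an edge if the labels of its endpoints have the same image. We use the smooth label cover theorem of [13], also stated in [14].

**Theorem A.1 ([13]).** *For all $\zeta,\eta>0$ there are constants $R,R'$, and a constant $t$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:*

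1. *every fiber of every $\pi_{e,v}$ has size at most $t$;*
2. *at each vertex $v$, any two distinct labels have the same image under at most an $\eta$ fraction of the maps $\pi_{e,v}$;*
3. *for any fixed $\phi>0$, every set of at least $\phi|V|$ vertices spans at least $\phi^2|E|/2$ edges.*

We run the reduction once, for a general alphabet. Let $\Sigma,\Omega\subset\mathbb Q^D$ be finite sets with mean zero and at least two elements each. Let $\sigma$ and $w$ be uniform on them, and let $\tilde w$ be a centered Gaussian with the covariance of $w$. Put $\Lambda(h)=\log\mathbb Ee^{h^\top\sigma}$ and $\omega=\mathbb E\|w\|^2$, and define
$$\mathrm{yes}(\beta)=\sup_{r\ge0}\Big[\mathbb E\Lambda(rw)-\frac{\omega r^2}{2\beta}\Big],\qquad\mathrm{no}(\beta)=\sup_{r\ge0}\Big[\mathbb E\Lambda(r\tilde w)-\frac{\omega r^2}{2\beta}\Big].$$
Both are nonnegative, finite and convex in $1/\beta$, and hence continuous. For an orthogonal projection $\Pi$ on $(\mathbb R^D)^n$ and independent uniform $x,x'\in\Sigma^n$, let
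$$f_1=\frac1n\log\mathbb Ee^{\beta x^\top\Pi x/2},\qquad f_2=\frac1{2n}\log\mathbb Ee^{\beta x^\top\Pi x'} .$$
Since $2x^\top\Pi x'\le x^\top\Pi x+x'^\top\Pi x'$, we have $f_2\le f_1$.

**Lemma A.2.** *For rational $\beta>0$ and any $\varepsilon>0$, it is NP-hard to distinguish rational projections with $f_2\ge\mathrm{yes}(\beta)$ from those with $f_1\le\mathrm{no}(\beta)+\varepsilon$.*

*Proof.* Let $H$ be the space of families $a=(a_v)_{v\in V}$, with $a_v\in\mathbb R^R$, such that
$$\sum_{i\in\pi_{e,u}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)\qquad\text{for all }e=\{u,v\}\in E,\ j\in[R'].$$
The $n$ sites are the elements of $V\times\Omega^R\times[N]$, for a constant $N$. Let $h(a)$ take the value $\sum_ia_v(i)w_i$ at every site $(v,w_1,\dots,w_R,\cdot)$. Then $\|h(a)\|^2=n\omega\,\mathbb E_v\|a_v\|^2$. Let $\Pi$ project onto $h(H)$. It is rational, computable in polynomial time, and of rank at most $R|V|\le n/N$.

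*Completeness.* Given a satisfying labeling, let $a_v$ be $r$ times the indicator of the label of $v$. Then $a\in H$. Put $h=h(a)$, and let $q\propto e^{h^\top x}$ be the product distribution on $\Sigma^n$, with mean $m$. We have $\mathrm{KL}(q)=h^\top m-n\,\mathbb E\Lambda(rw)$. Since $\Pi h=h$, we also have $\beta\|\Pi m\|^2\ge2h^\top m-\|h\|^2/\beta$. The variational bound for $q\otimes q$ gives
$$2nf_2\ge\beta\|\Pi m\|^2-2\,\mathrm{KL}(q)\ge2n\Big(\mathbb E\Lambda(rw)-\frac{\omega r^2}{2\beta}\Big).$$
Taking the supremum over $r$ gives $f_2\ge\mathrm{yes}(\beta)$.

*Soundness.* Choose $\beta'>\beta$ with $\mathrm{no}(\beta')\le\mathrm{no}(\beta)+\varepsilon/4$. For $c\in\mathbb R^R$, let
$$\Psi(c)=\mathbb E\Lambda\Big(\sum_ic(i)w_i\Big)-\frac{\omega\|c\|^2}{2\beta'},$$
where the $w_i$ are independent copies of $w$. As in (4), $nf_1=\log\mathbb E\exp\sum_{\text{sites}}\Lambda(h_{\text{site}})$ with $h\sim N(0,\beta\Pi)$. Adding and subtracting $\|h\|^2/(2\beta')$ in the exponent gives
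$$f_1\le\sup_{a\in H}\mathbb E_v\Psi(a_v)+\frac1{2N}\log\frac1{1-\beta/\beta'} .$$
Choose $N$ so that the last term is at most $\varepsilon/4$.

The function $\Lambda$ grows at most linearly. So there is a constant $Q$, independent of $R$, such that $\Psi\le Q$ everywhere and $\Psi(c)\le0$ when $\|c\|>Q$. The third derivatives of $\Lambda$ are bounded, so replacing the $w_i$ one at a time by copies of $\tilde w$ changes $\Psi(c)$ by $O(\sum_i|c(i)|^3)$. Hence there is a $\tau>0$, independent of $R$, such that $\Psi(c)\le\mathrm{no}(\beta')+\varepsilon/4$ whenever $\|c\|\le Q$ and $\|c\|_\infty<\tau$.

It remains to show that for every $a\in H$, the set
$$V_0=\{v:\|a_v\|\le Q,\ \|a_v\|_\infty\ge\tau\}$$
contains less than a $\phi=\varepsilon/(4Q)$ fraction of the vertices. Suppose otherwise. For $v\in V_0$, the *long list* consists of the labels with $|a_v(i)|\ge\tau/(4t)$. It has size at most $l=16t^2Q^2/\tau^2$. The *short list* consists of those with $|a_v(i)|\ge\tau/2$. It is nonempty and has size at most $4Q^2/\tau^2$.

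Take $\eta=\phi^2/(4l^2)$. By properties 2 and 3, at least $(\phi^2/2-\eta l^2)|E|=\phi^2|E|/4$ edges lie inside $V_0$ and have both maps injective on the long lists. On such an edge $e=\{u,v\}$, pick $i$ with $|a_u(i)|\ge\tau$. The sum of $a_u$ over the fiber containing $i$ has magnitude at least $3\tau/4$. The matching fiber at $v$ has the same sum and contains at most one label from the long list, so it contains a label from the short list.

Choosing labels uniformly from the short lists therefore satisfies, in expectation, at least a $(\phi^2/4)(\tau^2/(4Q^2))^2$ fraction of the edges. This number does not depend on $t$. Choosing $\zeta$ below it, and only then fixing $t$ and $\eta$, gives a contradiction. $\square$

#### A.2.1 Proof of Theorem 5.1

Take $\Sigma=\Omega=\{-1,1\}$. Then $f_1=F(\beta\Pi)/n$, and $f_2$ is the value of $F$ per spin for a bipartite model on $2n$ spins.

The function $\psi(v)=\mathbb E\,\ell(vg^2)$ is increasing and concave. Pick $v>0$ with $\alpha\ell(v)-\psi(\alpha v)>b'$, and define $\beta$ by $1/(2\beta)=\psi'(\alpha v)$. Then
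$$\mathrm{no}(\beta)=\psi(\alpha v)-\frac{\alpha v}{2\beta},\qquad\mathrm{yes}(\beta)\ge\ell(v)-\frac v{2\beta}.$$
Thus $\alpha\,\mathrm{yes}(\beta)-b'>\mathrm{no}(\beta)+\varepsilon$ for some $\varepsilon>0$. By continuity, this persists at a nearby rational $\beta$. A number $\hat F$ as in the theorem would then distinguish the two cases of Lemma A.2, for either model.

Finally, as $v\to0$,
$$\alpha\ell(v)-\psi(\alpha v)=\frac{\alpha(3\alpha-1)}{12}v^2+O(v^3).$$
So $b(\alpha)>0$ for $\alpha>1/3$. The corresponding values of $\beta$ tend to 1 as $v\to0$. $\square$

#### A.2.2 Proof of Theorem 5.2

Let $\Sigma$ consist of the standard basis vectors of $\mathbb R^D$, each minus $\mathbf 1/D$. Then $\mu(x,x')\propto e^{\beta x^\top\Pi x'}$ is a bipartite $D$-state MRF. Its exponent has mean zero under the uniform distribution, so $\mathrm{KL}(\text{uniform}\,\|\,\mu)=2nf_2$.

For $h\perp\mathbf 1$,
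$$\Lambda(h)=\frac{\|h\|^2}{2D}+\frac{\sum_jh_j^3}{6D}+O(\|h\|^4).$$
When $D\ge3$, the cubic term is positive in the direction of an element of $\Sigma$. Hence
$$\varrho\stackrel{\rm def}=\sup_{0\ne h\perp\mathbf 1}\frac{\Lambda(h)}{\|h\|^2}>\frac1{2D},$$
and $\varrho$ is finite. Let $z$ be a standard Gaussian on $\mathbf 1^\perp$. The ratio $\mathbb E\Lambda(rz)/\mathbb E\|rz\|^2$ is continuous in $r>0$. It is strictly less than $\varrho$, because $\Lambda(h)<\varrho\|h\|^2$ for small $h\neq0$. Its limits at $0$ and $\infty$ are $1/(2D)$ and $0$. Its supremum $\varrho'$ is therefore less than $\varrho$.

Choose a rational $h_0\perp\mathbf 1$ and a rational $\beta$ with
$$\varrho'<\frac1{2\beta}<\frac{\Lambda(h_0)}{\|h_0\|^2},$$
and let $\Omega$ be the set of coordinate permutations of $h_0$. It has mean zero, and $\tilde w$ is distributed as a multiple of $z$. Thus $\mathrm{no}(\beta)=0<\mathrm{yes}(\beta)$. Since $\varepsilon$ in Lemma A.2 is arbitrary, achieving any constant factor is NP-hard. $\square$
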